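# Selecting the number of factors in heterogeneous panel data models: the smallest consistent penalty under Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much noise a redundant factor can fit when each of $N$ units, observed for $T$ periods, has its own predictors and its own slopes. The errors are i.i.d. $N(0,\sigma^2)$, the predictors are strictly exogenous, and the fitted models contain the relevant predictors. For arbitrary predictors, $k$ factors fit at most a universal multiple of $\sigma^2k(N+T)$ with high probability. Our main result gives the exact constant under two conditions: each unit has $o(T)$ predictors, and the true factors dominate the noise after the predictors of any bounded number of units are projected out. Each of a fixed number of redundant factors then lowers the residual sum of squares by $\sigma^2(\sqrt N+\sqrt T)^2(1+o_p(1))$, and this is the threshold for a consistent penalty. Collinearity among predictors, within or across units, is unrestricted. Neither condition can be dropped. A design based on last passage percolation exceeds the constant with at most $\eta T$ predictors per unit, for any $\eta>0$. Another design exceeds it with at most one predictor per unit.

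**Key words:** heterogeneous slopes, interactive effects, minimal penalty, Marchenko–Pastur edge, last passage percolation

## 1 Introduction

Panel regressions with unobservable factors often let both the predictors and their coefficients differ across units (Pesaran, 2006; Ando and Bai, 2015, 2018). The model is

$$
y_i=X_i\beta_i+F_0\lambda_{0i}+\varepsilon_i,\qquad i=1,\ldots,N, \tag{1}
$$

where $y_i$ is $T\times1$, $X_i$ is $T\times m_i$, and $F_0$ is a $T\times r$ matrix of factors with loadings $\lambda_{0i}$. Ando and Bai (2018) choose the predictors and the number of factors by a panel information criterion (PIC), which adds $\sigma^2h_{NT}$ per factor to the mean squared residual. They require $h_{NT}\to0$ and $\min\{N,T\}h_{NT}\to\infty$, as Bai and Ng (2002) do for a model without predictors.

Without predictors, the reason for this requirement is clear. A redundant factor is essentially a leading principal component of the errors. It lowers the residual sum of squares by about $\sigma^2(\sqrt N+\sqrt T)^2$, the upper edge of the Marchenko–Pastur law (Geman, 1980).

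With heterogeneous slopes, even when $r=0$, the reduction is instead

$$
\sup_{f}\ \sum_{i=1}^N\frac{(\varepsilon_i'M_if)^2}{f'M_if}, \tag{2}
$$

where $M_i$ projects off the predictors of unit $i$. This is not an eigenvalue, because every term has its own denominator. If $f$ approaches a predictor of some units, those units see only the direction of approach, while the others see the predictor itself. One factor can therefore present different time series to different units. Industry indices in a panel of returns, country variables in a panel of firms, and dummies for missing observations all create this possibility. The usual identification conditions do not exclude it: they are weighted by the true loadings, and a redundant factor has none. We ask how large (2) can be, and what penalty it calls for.

Sharp answers are available when the problem reduces to a singular value decomposition. Onatski (2010) uses the edge of the noise spectrum in pure factor models. Bunea et al. (2011) and Giraud (2011) calibrate rank penalties by it in reduced rank regression, where all responses share one design. With a fixed number of homogeneous slopes (Bai, 2009), Moon and Weidner (2015) analyze redundant factors by perturbation theory.

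For general designs, earlier results concern orders of magnitude. Klopp (2011) studies rank penalties under a lower isometry condition. Law et al. (2021) allow any design, at the cost of a logarithm of the sample size. The covering bounds of Zhang and Kileel (2023) involve a similar logarithm. Recent covering bounds for polynomial images avoid the ambient dimension (Wang and Li, 2026; see also Lemma A.1 of *Posterior-Width UCB*, 2026). They offer another route to the order in our Theorem 1, but they do not address sharp constants.

We first prove an exponential inequality with explicit constants that holds for every design. It shows that the Bai–Ng rate prevents overestimation of $r$ whatever the predictors are, provided that extra predictors are also sufficiently penalized. Our second and main contribution is that the Marchenko–Pastur edge remains the exact threshold for every design with $o(T)$ predictors per unit that satisfies a factor strength condition. The ratio $N/T$ is unrestricted, and the slopes and factors need not be identified. Third, we show that the edge can be exceeded if either condition fails. The price of this generality in the design is that the errors are Gaussian.

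**Notation.** We write $\|A\|$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, $\mu_l(A)$ for the $l$-th largest singular value, and $\operatorname{col}(A)$ for the column space. The projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $M_{\mathcal U}=I-P_{\mathcal U}$. We put $n=N+T$ and $m=\max\{1,m_1,\ldots,m_N\}$. Limits are taken as $\min\{N,T\}\to\infty$, with $r$ and $\sigma$ fixed.

Section 2 sets out the assumptions and the criterion. Section 3 treats arbitrary predictors, and Section 4 gives the exact threshold. Section 5 presents the two counterexamples, and Section 6 concludes. All proofs are in the appendix.

## 2 Panel data model with heterogeneous slopes

### 2.1 Assumptions

**Assumption A1: Error terms**

The $\varepsilon_{it}$ are i.i.d. $N(0,\sigma^2)$ and independent of the predictors, slopes, factors and loadings. We condition on these quantities and treat them as nonrandom.

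**Assumption A2: Factor strength**

Let $\Theta_0=F_0\Lambda_0'$, where $\Lambda_0$ has rows $\lambda_{0i}'$. For a set $J$ of units, let $M_J$ project off all columns of $X_i$, $i\in J$. Define

$$
S_q=\min_{|J|\le q}\mu_r(M_J\Theta_0),
$$

with $S_q=\infty$ if $r=0$. For every fixed $q$, $S_q^2/(N+T)\to\infty$.

**Assumption A3: Number of predictors**

$m/T\to0$.

**Remark 1** Suppose that the factors are strong, and that the predictors of any $q$ units leave a fixed share of every combination of the factors unexplained. Then $S_q^2$ is of order $NT$, far more than A2 requires. Predictors may be correlated with the factors and loadings, and they may be shared by some or all units. In contrast, a predictor common to all units violates the identification condition A5 of Ando and Bai (2018). Their consistency theorem also has $m$ growing more slowly than $\sqrt T$ and requires $\sqrt T/N\to0$, although it allows non-Gaussian errors.

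### 2.2 Estimation and selection procedure

A model $\alpha=(\alpha_1,\ldots,\alpha_N)$ lists the predictors used by each unit, and $|\alpha|=\sum_i|\alpha_i|$. Define

$$
\mathrm{RSS}(k,\alpha)=\inf\sum_{i=1}^N\|y_i-X_{i,\alpha_i}b_i-F\lambda_i\|^2,
$$

where the infimum is over all slopes, all $T\times k$ matrices $F$, and all loadings. The criterion of Ando and Bai (2018), evaluated at the least squares fit, is

$$
\mathrm{PIC}(k,\alpha)=\frac{\mathrm{RSS}(k,\alpha)}{NT}+\sigma^2|\alpha|\frac{a_{NT}}{NT}+\sigma^2k\,h_{NT}. \tag{3}
$$

Let $\alpha_0$ be a nonrandom model containing all relevant predictors. Let $\mathcal C$ be a collection of models, possibly depending on the data, such that $\alpha_0\in\mathcal C$ and every member contains $\alpha_0$. We denote by $\hat k$ the number of factors obtained by minimizing (3) over $\alpha\in\mathcal C$ and $0\le k\le k_{\max}$, where $k_{\max}\ge r$.

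**Remark 2** One case is $\mathcal C=\{\alpha_0\}$, for instance with all predictors retained. The conditions on $a_{NT}$ below can then be ignored. Another case consists of the true and overfitted models on a SCAD path that contains the true model. Evaluating (3) at penalized estimates or at local minimizers can only increase it. Our conclusions that rule out $\hat k>r$ therefore persist for such fits, as long as the least squares fit of $(r,\alpha_0)$ is among the candidates. Models that omit relevant predictors are not studied here.

## 3 Main result 1: consistent selection with arbitrary predictors

We first bound the noise that a low rank matrix can fit after an arbitrary linear transformation.

**Theorem 1** *Let $\mathcal A$ be any linear map from $T\times N$ matrices to $\mathbb R^p$, let $\mathcal L\subset\mathbb R^p$ be a subspace of dimension $s$, and let $g\sim N(0,I_p)$. Define*

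$$
W=\sup\Big\{\frac{\langle g,v\rangle^2}{\|v\|^2}:\ v=\mathcal AD+w\ne0,\ \operatorname{rank}D\le k,\ w\in\mathcal L\Big\},
$$

*with $W=0$ if the set is empty. Then, for $0<\rho<1$,*

$$
E\exp\Big(\frac{\rho}{1+\rho}W\Big)\le(1-\sqrt\rho)^{-k(N+T)}(1-\rho)^{-s}. \tag{4}
$$

Taking $s=0$ and $\rho=1/4$ gives $Ee^{W/5}\le2^{k(N+T)}$. Hence

$$
EW\le3.5\,k(N+T),\qquad P\{W>3.5\,k(N+T)+5x\}\le e^{-x}. \tag{5}
$$

In particular, the expectation of (2) never exceeds $3.5\,\sigma^2(N+T)$.

**Remark 3** Consider the trace regression $y=\mathcal A\Theta_0+\sigma g$ with $\operatorname{rank}\Theta_0\le k$. Let $\hat\Theta$ have rank at most $k$ and fit at least as well as $\Theta_0$. Then $v=\mathcal A(\hat\Theta-\Theta_0)$ satisfies $\|v\|^2\le2\sigma\langle g,v\rangle$, so (5) gives $E\|v\|^2\le28\,\sigma^2k(N+T)$. For Gaussian errors, this removes the logarithm from the prediction bound of Law et al. (2021).

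**Theorem 2** *Suppose that A1 holds and that $a_{NT}\ge c\log m$ for a constant $c>2$. There is a constant $C_c$, depending only on $c$, such that the following statements hold whenever*

$$
h_{NT}\ge C_c(r+1)\frac{N+T}{NT}.
$$

*(a) $P(\hat k>r)\le e^{-(N+T)}$ for all $N$, $T$ and $k_{\max}$, and all predictors, factors and loadings.*

*(b) If also $NTh_{NT}=o(S_{2r}^2)$, then $P(\hat k=r)\to1$.*

Part (a) allows $m>T$. The choice $a_{NT}=\log T$ of Ando and Bai (2018) is covered when $m\le T^{1/c}$. When $S_{2r}^2$ is of order $NT$, the condition in (b) is simply $h_{NT}\to0$.

## 4 Main result 2: the smallest consistent penalty

We now determine exactly how much a redundant factor fits. Let $M_i$ project off the predictors that $\alpha_0$ assigns to unit $i$.

**Theorem 3** *Suppose that A1–A3 hold. For every fixed $k\ge r$,*

$$
\mathrm{RSS}(k,\alpha_0)=\sum_{i=1}^N\|M_i\varepsilon_i\|^2-\sigma^2r(N+T)-\sigma^2(k-r)(\sqrt N+\sqrt T)^2+o_p(N+T).
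$$

A true factor thus absorbs $N+T$ degrees of freedom, and a redundant factor absorbs $2\sqrt{NT}$ more.

The difficulty in the proof is that a fit may involve very large slopes and loadings that nearly cancel. We show that all such cancellation takes place in the span of the predictors of a bounded number of units. The choices available within that span have entropy $o(N+T)$. Once they are fixed, what remains is an eigenvalue problem for a structured Gaussian matrix.

Theorem 3 identifies the critical penalty as

$$
h^*_{NT}=\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big)^2.
$$

**Theorem 4** *Suppose that A1–A3 hold, that $k_{\max}>r$ is fixed, and that $a_{NT}/\log(2m)\to\infty$.*

*(a) If $\liminf h_{NT}/h^*_{NT}>1$ and $NTh_{NT}=o(S_{2r}^2)$, then $P(\hat k=r)\to1$.*

*(b) If $\limsup h_{NT}/h^*_{NT}<1$, then $P(\hat k=k_{\max})\to1$.*

Under these assumptions, $h_{NT}=(1+\eta)h^*_{NT}$ is consistent for every fixed $\eta>0$. Thus $\min\{N,T\}h_{NT}$ need not diverge. We make no claim when $h_{NT}/h^*_{NT}\to1$.

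**Remark 4** The factor penalty in $\mathrm{PIC}_1$ of Ando and Bai (2018) exceeds $h^*_{NT}$ by a factor of order $\log(NT)$. The factor penalty $2/T$ in their $\mathrm{PIC}_2$ can lie on either side of the threshold. Take $\mathcal C=\{\alpha_0\}$ in Theorem 4. Then $2/T$ is consistent if $\lim T/N<(\sqrt2-1)^2\approx0.17$, and it selects $k_{\max}$ if the limit is larger.

## 5 Examples

This section shows that Theorems 3 and 4 need both A2 and A3. In both examples, $N/T\to c\in(0,\infty)$. All predictors are retained, and we omit $\alpha_0$ from the notation.

### 5.1 Example 1: Many predictors

Let $r=0$, so that A2 holds trivially. Fix $\eta\in(0,1)$, integers $N_0$ and $T_0$, and a number $K>1$. Set aside $n_B=\lfloor\eta T/T_0\rfloor$ disjoint blocks, each with $N_0$ units and $T_0$ periods. Set aside $T_0$ further auxiliary periods, and call the remaining units and periods ordinary. Let $e_{b,t}$ be the coordinate vector of the $t$-th period of block $b$, with $b=0$ denoting the auxiliary periods.

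The predictors of an ordinary unit are the dummies of the $n_BT_0$ block periods. The predictors of the $i$-th unit of block $b$ span the orthogonal complement of the ordinary coordinate vectors and the vectors

$$
w_{b,it}=\omega_{it}e_{b,t}+(1-\omega_{it}^2)^{1/2}e_{0,t},\qquad \omega_{it}=K^{it-N_0T_0},\quad t=1,\ldots,T_0.
$$

Every unit has $n_BT_0\le\eta T$ predictors, and they can be chosen so that $X_i'X_i/T=I$.

**Theorem 5** *Suppose that A1 holds. There are $N_0$, $T_0$, $K$ and $\delta>0$, depending only on $c$, such that for every $\eta\in(0,1)$ this design satisfies*

$$
P\big\{\mathrm{RSS}(0)-\mathrm{RSS}(1)\ge(1+\delta\eta)\sigma^2(\sqrt N+\sqrt T)^2\big\}\to1.
$$

Within a block, one factor can fit, almost exactly, the errors along any monotone path through the unit–period grid. With exponential weights, the heaviest such path has asymptotic weight equal to the Marchenko–Pastur edge (Rost, 1981; see Johansson, 2000, for the link with random matrices). Squared normal weights are more dispersed, and their heaviest path is heavier.

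### 5.2 Example 2: One predictor

Let $r\ge1$ and $\eta\in(0,1)$. Let $x_0$ and the columns $f_1,\ldots,f_r$ of $F_0$ be orthogonal vectors of squared length $T$, and put $x_l=x_0+f_l$. For each $l=0,\ldots,r$, a group of $\lfloor(1-\eta)N/(r+1)\rfloor$ units has the single predictor $x_l$. The remaining units have no predictor. The loadings are bounded, and the sum of $\lambda_{0i}\lambda_{0i}'/N$ over the remaining units has a positive definite limit.

The factors are strong, and the remaining units ensure that condition A5 of Ando and Bai (2018) holds. Our A2 fails, because the predictors of two units together span a factor.

**Theorem 6** *Suppose that A1 holds. In this design,*

$$
\mathrm{RSS}(r)-\mathrm{RSS}(r+1)\ge\sigma^2\Big\{N+T+2\sqrt{(1-\eta)(r+1)NT}\Big\}-o_p(N+T).
$$

The bound exceeds the edge as soon as $(1-\eta)(r+1)>1$. It also shows that the penalty in Theorem 2 must grow with $r$.

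## 6 Conclusion

Under Gaussian errors, heterogeneous slopes never raise the noise fitted by a fixed number of factors above the order $N+T$. With $o(T)$ predictors per unit and the factor strength condition A2, they also leave the constant unchanged, and $(N^{-1/2}+T^{-1/2})^2$ is the threshold for a consistent penalty. Without either condition the threshold can be higher. The exact worst case over all designs, and the extension of Theorem 3 to other error distributions, remain open.

## Appendix

Throughout, $\sigma=1$ and $\varepsilon$ is the $T\times N$ matrix of errors. Columns of $D$, $U$ and $\Theta$ are written $d_i$, $u_i$ and $\theta_i$. For the model under consideration, $\mathcal MD=(M_1d_1,\ldots,M_Nd_N)$.

### A.1 Proof of Theorem 1

The idea of bounding a supremum through the dimension of a span of tensor powers appears in Barvinok (2002). We combine it with Hermite polynomials.

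Let $\mathcal V$ be the set of unit vectors of the form $\mathcal AD+w$, which we may assume is nonempty. Let $H_d=\dim\operatorname{span}\{v^{\otimes d}:v\in\mathcal V\}$, and let $\psi_d$ be the orthonormal Hermite polynomial of degree $d$. For unit vectors $u$ and $v$,

$$
E\,\psi_d(\langle g,u\rangle)\psi_d(\langle g,v\rangle)=\langle u,v\rangle^d=\langle u^{\otimes d},v^{\otimes d}\rangle.
$$

The polynomials $\psi_d(\langle\cdot,v\rangle)$, $v\in\mathcal V$, are therefore unit vectors in an $H_d$-dimensional subspace of Gaussian $L^2$. Expand them in an orthonormal basis $p_1,\ldots,p_{H_d}$. The Cauchy–Schwarz inequality gives $\sup_v\psi_d(\langle g,v\rangle)^2\le\sum_lp_l(g)^2$, and the right-hand side has expectation $H_d$.

Mehler's formula states that $\sum_d\rho^d\psi_d(t)^2=(1-\rho^2)^{-1/2}\exp\{\rho t^2/(1+\rho)\}$. Consequently,

$$
E\exp\{\rho W/(1+\rho)\}\le\sum_{d\ge0}H_d\rho^d.
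$$

Write $D=F\Lambda'$, where $F$ and $\Lambda$ have $k$ columns. The tensor $(\mathcal AD+w)^{\otimes d}$ is a polynomial in $(F,\Lambda,w)$ whose monomials have degrees $(l,l,d-l)$, $0\le l\le d$. Let $\chi(a,l)$ count the monomials of degree $l$ in $a$ variables, so that $\sum_l\chi(a,l)z^l=(1-z)^{-a}$. Then

$$
H_d\le\sum_{l\le d}\chi(kT,l)\chi(kN,l)\chi(s,d-l),
$$

and hence

$$
\sum_dH_d\rho^d\le(1-\rho)^{-s}\sum_l\chi(kT,l)\rho^{l/2}\cdot\chi(kN,l)\rho^{l/2}\le(1-\rho)^{-s}(1-\sqrt\rho)^{-kn}.\qquad\square
$$

We will often use the following consequence of (5). Consider at most $e^x$ nonrandom linear maps $\mathcal A$, each defined on matrices whose two dimensions sum to at most $n'$. With probability at least $1-e^{-x}$, all of them satisfy

$$
\langle\varepsilon,\mathcal AD\rangle^2\le(4qn'+10x)\|\mathcal AD\|^2\quad\text{whenever }\operatorname{rank}D\le q. \tag{6}
$$

### A.2 Three lemmas

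The first lemma takes the place of a restricted eigenvalue condition. Part (i) uses a basis of maximal volume, as in Awerbuch and Kleinberg (2008). Part (ii) uses a greedy argument of the kind in Frieze and Kannan (1999).

**Lemma 1** *Let $\operatorname{rank}D\le q$, $\nu=\|\mathcal MD\|$ and $\delta>0$.*

*(i) There is a set $J$ of at most $q$ units with $\|M_JD\|\le q\nu$.*

*(ii) Let $\mathcal U_0$ be a subspace containing the predictors of these units. By adding the predictors of at most $q^3/\delta^2$ further units, one obtains a subspace $\mathcal U$ with*

$$
\sum_i\|\Pi_iM_{\mathcal U}d_i\|^2\le\delta^2\nu^2,
$$

*where $\Pi_i$ is the projection onto $\mathcal U+\operatorname{col}(X_i)$.*

*Proof.* (i) For $t>0$, put $\tilde d_i=d_i/(\|M_id_i\|+t)$. Among these vectors, choose a basis $\{\tilde d_l:l\in J\}$ of $\operatorname{col}(D)$ with maximal volume. By Cramer's rule, every $\tilde d_i$ has coefficients in $[-1,1]$ in this basis. For $l\in J$ we have $\|M_J\tilde d_l\|\le\|M_l\tilde d_l\|\le1$. Hence $\|M_Jd_i\|\le q(\|M_id_i\|+t)$ for all $i$. Some $J$ recurs along a sequence $t\downarrow0$, which proves (i).

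(ii) Write $M_{\mathcal U_0}D=GA'$, where $G$ has at most $q$ orthonormal columns and $\|A\|\le q\nu$. Start from $\mathcal U=\mathcal U_0$. As long as some $i$ has $\|\Pi_iM_{\mathcal U}G\|^2>\delta^2/q^2$, add $\operatorname{col}(X_i)$ to $\mathcal U$. Each step lowers $\|M_{\mathcal U}G\|^2\le q$ by more than $\delta^2/q^2$, so there are at most $q^3/\delta^2$ steps. At the end, $M_{\mathcal U}D=M_{\mathcal U}GA'$ has the required property. $\square$

**Lemma 2** *Let $A_1(b),\ldots,A_N(b)$ be nonzero matrices with at most $K$ columns whose entries are affine in $b\in\mathbb R^p$. Put $L=\binom{KN+p}{p}$. There are a dense set $\mathcal O\subset\mathbb R^p$ on which the ranks are constant, and a set $\mathcal N\subset\mathcal O$ of at most $2L$ points, with the following property. Every $b\in\mathcal O$ has some $b^*\in\mathcal N$ such that*

$$
\sum_i\sin^2\vartheta_i\le\log(2L),
$$

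*where $\vartheta_i$ is the largest principal angle between $\operatorname{col}A_i(b)$ and $\operatorname{col}A_i(b^*)$.*

*Proof.* For each $i$, fix a largest set of columns that is linearly independent for some $b$, and let $\omega_i(b)$ be their exterior product. Let $\mathcal O$ be the dense set where no $\omega_i$ vanishes.

The tensor $\bigotimes_i\omega_i(b)$ is a polynomial of degree at most $KN$ in $b$. Its normalized values $\bar\omega(b)$ thus lie in a space of dimension at most $L$. The squared inner product of $\bar\omega(b)$ and $\bar\omega(b^*)$ is the product of the squared cosines of all principal angles. It is therefore at most $\exp(-\sum_i\sin^2\vartheta_i)$.

Suppose that $R$ points have pairwise squared inner products below $1/(2L)$. Their Gram matrix has trace $R$ and rank at most $L$. As in Welch (1974), this gives $R^2\le L\{R+R^2/(2L)\}$, so $R\le2L$. A maximal such set serves as $\mathcal N$. $\square$

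The last lemma uses a published inequality. Let $Y=\sum_lg_lA_l$, where the $g_l$ are independent standard normal variables and the $A_l$ are symmetric $d\times d$ matrices, $d\ge2$. Let $v^2$ be the operator norm of the covariance matrix of the entries of $Y$, and let $A_0$ be symmetric. Bandeira et al. (2023) show that, with probability at least $1-e^{-t^2}$, the spectrum of $A_0+Y$ lies within

$$
C\{v^{1/2}\mu_1(EY^2)^{1/4}(\log d)^{3/4}+vt\}
$$

of the spectrum of its free semicircular counterpart, where $C$ is universal. By the formula of Lehner (1999), the top of the latter spectrum is at most $\lambda_{\max}(A_0+Z^{-1}+E[YZY])$ for every positive definite $Z$. Since $\mu_1(EY^2)\le dv^2$, choosing $A_0=-Z^{-1}-E[YZY]$ yields

$$
E\big[\lambda_{\max}(Y-Z^{-1}-E[YZY])\big]_+\le Cv\,d^{1/4}(\log d)^{3/4}. \tag{7}
$$

**Lemma 3** *Fix $0\le j\le k$ and $C_0>0$, and let $Q_1,\ldots,Q_N$ be nonrandom orthogonal projections on $\mathbb R^T$. Let $\mathcal Z$ be a nonrandom linear space, of dimension at most $kN+1$, of arrays $z=(\gamma_i,\zeta_i)_{i\le N}$ with $\gamma_i\in\mathbb R^j$ and $Q_i\zeta_i=0$. For a $T\times j$ matrix $G$, define*

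$$
\Omega(G,z)=2\sum_i\varepsilon_i'(Q_iG\gamma_i+\zeta_i)-\|z\|^2.
$$

*Then, uniformly in the $Q_i$ and $\mathcal Z$,*

$$
E\sup\{\Omega(G,z):G'G=I_j,\ z\in\mathcal Z,\ \|z\|^2\le C_0n\}\le kN+jT+2j\sqrt{NT}+o(n).
$$

*Proof.* For $x=(G,t)\in\mathbb R^{Tj+1}$, define a Gaussian matrix $V$ by

$$
z'Vx=\sum_i\varepsilon_i'(Q_iG\gamma_i+t\zeta_i),\qquad\text{and put }Y=\begin{pmatrix}0&V\\V'&0\end{pmatrix}.
$$

The map $z\otimes x\mapsto(Q_iG\gamma_i+t\zeta_i)_i$ is a sum of $j+1$ linear contractions. Thus $v\le2(j+1)$, and $d=O(n)$.

Let $\pi=\sqrt T/(\sqrt N+\sqrt T)$. Let $\Xi$ be the symmetric operator on $\mathcal Z$ with $z'\Xi z=\sum_i\|\gamma_i\|^2$. It satisfies $0\preceq\Xi\preceq I$ and has rank at most $jN$. Put

$$
Z_1=(I-\pi\Xi)^{-1},\qquad Z_2=\operatorname{diag}\{(\pi/T)I_{Tj},\ n^{-1/2}\}.
$$

Apply (7) with $Z=\operatorname{diag}(n^{-1/2}Z_1,n^{1/2}Z_2)$. Evaluate the quadratic form at $(n^{-1/4}z,n^{1/4}x)$ with $x=(G,1)$, a vector of squared length $O(\sqrt n)$. Simultaneously for all admissible $(G,z)$,

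$$
2z'Vx\le z'Z_1^{-1}z+z'E[VZ_2V']z+x'Z_2^{-1}x+x'E[V'Z_1V]x+e_n,
$$

where $e_n\ge0$ and $Ee_n=O\{(n\log n)^{3/4}\}$. The four terms satisfy

$$
\begin{aligned}
z'Z_1^{-1}z&=\|z\|^2-\pi z'\Xi z, & z'E[VZ_2V']z&\le\pi z'\Xi z+C_0\sqrt n,\\
x'Z_2^{-1}x&=jT/\pi+\sqrt n, & x'E[V'Z_1V]x&\le\operatorname{tr}Z_1\le kN+1+\frac{jN\pi}{1-\pi}.
\end{aligned}
$$

The last bound uses $\operatorname{cov}(Vx)\preceq I$, which holds because $G'G=I_j$ and $Q_iG\gamma_i$ is orthogonal to $\zeta_i$. Finally, $T/\pi=T+\sqrt{NT}$ and $N\pi/(1-\pi)=\sqrt{NT}$. Adding the four terms proves the lemma. $\square$

### A.3 Proof of Theorem 2

Let $\mathcal M$ refer to $\alpha_0$. Write $a=a_{NT}$, $H=NTh_{NT}$ and $s=|\alpha|-|\alpha_0|$. Concentrating out the slopes in $\alpha_0$ gives

$$
\mathrm{RSS}(k,\alpha)=\|\mathcal M\varepsilon\|^2+\inf_v\{\|v\|^2-2\langle\varepsilon,v\rangle\}. \tag{8}
$$

Here $v=\mathcal M(\Theta-\Theta_0)+w$ with $\operatorname{rank}\Theta\le k$. The term $w$ lies in the span of the projected extra predictors, which has dimension at most $s$. In particular, $\mathrm{RSS}(k,\alpha_0)\le\|\mathcal M\varepsilon\|^2$ for $k\ge r$.

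Let $W(\alpha,q)$ be the variable in Theorem 1 for this span, the map $\mathcal M$ and rank $q$. Take $\rho=2/c$ and $\kappa=(c+2)/(2c)<1$, so that $\kappa a\rho/(1+\rho)\ge\log m$. Note that

$$
\sum_{\alpha\supseteq\alpha_0}\{m(1-\rho)\}^{-s}\le\Big\{1+\frac1{m(1-\rho)}\Big\}^{Nm}\le e^{N/(1-\rho)}.
$$

By (4), Markov's inequality and a union bound, there is a constant $C_1=C_1(c)$ such that, with probability at least $1-e^{-n}$,

$$
W(\alpha,q)\le\kappa as+C_1(q+1)n\quad\text{for all }\alpha\supseteq\alpha_0\text{ and }q\ge0.
$$

We work on this event. By (8),

$$
\mathrm{RSS}(k,\alpha)+as\ge\|\mathcal M\varepsilon\|^2+(1-\kappa)as-C_1(k+r+1)n. \tag{9}
$$

For $k>r$, it follows that $NT\{\mathrm{PIC}(k,\alpha)-\mathrm{PIC}(r,\alpha_0)\}\ge(k-r)H-C_1(k+r+1)n$. This is positive when $H\ge3C_1(r+1)n$, which proves (a).

Now let $k<r$. Projecting each column of $v$ off all predictors of its unit removes $w$. Lemma 1(i), applied with all predictors, and the Eckart–Young theorem then give $\|v\|\ge S_{2r}/(2r)$. Also, $2\langle\varepsilon,v\rangle\le\kappa\|v\|^2+W(\alpha,2r)/\kappa$. Therefore

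$$
NT\{\mathrm{PIC}(k,\alpha)-\mathrm{PIC}(r,\alpha_0)\}\ge\frac{(1-\kappa)S_{2r}^2}{4r^2}-\frac{C_1(2r+1)n}{\kappa}-rH. \tag{10}
$$

This is eventually positive under the condition in (b). $\square$

### A.4 Proof of Theorem 3

The case $k=0$ is trivial. Fix $k\ge\max\{r,1\}$, and put $j=k-r$ and $q=k+r$. By A2, we may normalize $\Lambda_0'\Lambda_0=I_r$.

Let $\alpha\supseteq\alpha_0$ be nonrandom, and let $X_i$, $M_i$, $M_J$ and $\mathcal M$ refer to its predictors. Deleting predictors cannot decrease $S_q$, so A2 and A3 hold uniformly in $\alpha$. Define

$$
\mathrm{Gain}(D)=2\langle\varepsilon,\mathcal MD\rangle-\|\mathcal MD\|^2,\qquad \Gamma_k=\sup_{\operatorname{rank}\Theta\le k}\mathrm{Gain}(\Theta-\Theta_0).
$$

Then $\mathrm{RSS}(k,\alpha)=\|\mathcal M\varepsilon\|^2-\Gamma_k$.

**Upper bound on $\Gamma_k$.** We show that for every $\eta>0$ there is $c_\eta>0$ such that, for large $N$ and $T$ and uniformly in $\alpha$,

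$$
P\{\Gamma_k>rn+j(\sqrt N+\sqrt T)^2+\eta n\}\le e^{-c_\eta n}. \tag{11}
$$

Fix $\delta\in(0,1/4)$ and put $\delta_1=\delta\sqrt{\log(1/\delta)}$. Constants $C$ depend only on $k$ and $r$, and $N,T$ are large given $\delta$. We use a bounded number of events, each failing with probability at most $e^{-c(\delta)n}$ for some $c(\delta)>0$. On their intersection, the argument applies to all $\Theta$ simultaneously.

Let $\Theta=F\Lambda'$, where $F$ has $k$ columns and $\Lambda$ has rows $\lambda_i'$, and let $D=\Theta-\Theta_0$. We may assume that $\mathrm{Gain}(D)\ge0$. Then (6) gives $\nu^2=\|\mathcal MD\|^2\le Cn$.

*Step 1: separating the predictors.* Take $J$ from Lemma 1(i). Apply Lemma 1(ii) with $\mathcal U_0$ spanned by $F_0$ and the predictors of the units in $J$. The resulting $\mathcal U$ belongs to a nonrandom list whose length is polynomial in $N$. By A3, $\dim\mathcal U=o(n)$. Put

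$$
U=M_{\mathcal U}D=M_{\mathcal U}\Theta,\qquad Q_i=I-\Pi_i,\qquad\zeta_i=M_iP_{\mathcal U}d_i.
$$

Then

$$
M_id_i=Q_iu_i+\zeta_i+M_i\Pi_iu_i,
$$

and $Q_i$ annihilates the last two terms. Since $\sum_i\|\Pi_iu_i\|^2\le\delta^2\nu^2$, we obtain

$$
\|U\|^2+\sum_i\|\zeta_i\|^2\le(1+4\delta)\nu^2.
$$

Apply (6) to the maps $U\mapsto(M_i\Pi_iu_i)_i$, one for each $\mathcal U$. This gives $|\sum_i\varepsilon_i'M_i\Pi_iu_i|\le C\delta n$. With $\xi=(Q_1\varepsilon_1,\ldots,Q_N\varepsilon_N)$, we conclude that

$$
\mathrm{Gain}(D)\le2\langle\xi,U\rangle-\|U\|^2+\sum_i(2\varepsilon_i'\zeta_i-\|\zeta_i\|^2)+C\delta n. \tag{12}
$$

*Step 2: separating the true factors.* If $r=0$, put $R=U$ and omit the terms involving $\Lambda_0$ below. Otherwise, let $\Phi=M_JF_0(F_0'M_JF_0)^{-1}$. Then $\Phi'\Theta_0=\Lambda_0'$ and, by A2, $\|\Phi'D\|\le q\nu/S_q=o(1)$. Hence

$$
\Psi=(\Phi'\Theta\Lambda_0)^{-1}\Phi'\Theta
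$$

is well defined, with $\Psi\Lambda_0=I_r$ and $\|\Psi-\Lambda_0'\|=o(1)$.

Put $R=M_{\mathcal U}(\Theta-\Theta\Lambda_0\Psi)$. Its kernel contains $\ker\Theta$ and $\operatorname{col}(\Lambda_0)$. These two spaces intersect only at zero, because $\Phi'\Theta\Lambda_0$ is invertible. Thus $\operatorname{rank}R\le j$, and the rows of $R$ lie in the row space of $\Theta$. We have

$$
U=U\Lambda_0\Lambda_0'+R+U\Lambda_0(\Psi-\Lambda_0').
$$

The first two terms are orthogonal. The third has rank at most $r$ and norm $o(\sqrt n)$, so by (6) it changes (12) by $o(n)$. The first term contributes at most $\|\xi\Lambda_0\|^2$. This is at most $rT+\delta n$ for all $\mathcal U$, by $E\|\xi\Lambda_0\|^2\le rT$ and Gaussian concentration.

Write the columns of $R$ as $G\gamma_i$ with $G'G=I_j$, and put $z_i=(\gamma_i,\zeta_i)$. Then

$$
\mathrm{Gain}(D)\le rT+\Omega(G,z)+C\delta n,\qquad\|z\|^2\le Cn. \tag{13}
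$$

Moreover,

$$
\gamma_i=B_1\lambda_i,\qquad\zeta_i=M_i(B_2\lambda_i-\theta_{0i}), \tag{14}
$$

where $B_1$ is $j\times k$ and $B_2=P_{\mathcal U}F$. Given $\mathcal U$, the pair $B=(B_1,B_2)$ lies in a space of dimension $p=k(j+\dim\mathcal U)=o(n)$.

*Step 3: discretizing $B$.* By (14), the vector $(1,z_i)$ lies in the column space of

$$
A_i(B)=\begin{pmatrix}1&0\\0&B_1\\-M_i\theta_{0i}&M_iB_2\end{pmatrix}.
$$

Apply Lemma 2 for each $\mathcal U$. Since $p=o(n)$, we have $\log(2L)=o(n)$. For fixed $G$ and $\Lambda$, both $z$ and $\Omega$ are continuous in $B$. We may therefore assume that $B\in\mathcal O$, and we let $B^*$ be its net point. Define the exceptional set

$$
J^*=\{i:\ \sin\vartheta_i>\delta^2\ \text{ or }\ \|z_i\|>1/\delta\}.
$$

It has at most $C\delta^2n$ elements. The number of possible triples $(\mathcal U,B^*,J^*)$ is thus at most $\exp(C\delta_1^2n)$.

For $i\notin J^*$, some $(t_i,\tilde z_i)\in\operatorname{col}A_i(B^*)$ lies within $\delta^2(1+\|z_i\|)\le2\delta$ of $(1,z_i)$. In particular, $t_i\ge1/2$. Put $z_i^*=\tilde z_i/t_i$. Then $z_i^*$ has the form (14) with $B^*$ and some $\lambda_i^*$, and

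$$
\|z_i^*-z_i\|\le4\delta(1+\|z_i\|).
$$

For $i\in J^*$, put $z_i^*=(\gamma_i,0)$.

The changes outside $J^*$ have total squared norm at most $C\delta^2n$. Their effect on the array $(Q_iG\gamma_i+\zeta_i)_i$ has two parts. One is the image under $(Q_i)_i$ of a matrix of rank at most $j$. The other is the image under $\mathcal M$ of a matrix of rank at most $2k$. By (6), these changes alter $\Omega$ by at most $C\delta n$.

The deleted array $(\zeta_i)_{i\in J^*}$ has norm at most $C\sqrt n$. It is a linear image of a $\dim\mathcal U\times|J^*|$ matrix of rank at most $q$, under a map determined by $(\mathcal U,J^*)$. By (6), with $n'$ and $x$ of order $\delta_1^2n$, its inner product with the errors is at most $C\delta_1n$ in absolute value. Deleting it cannot increase $\|z\|$. Hence

$$
\Omega(G,z)\le\Omega(G,z^*)+C\delta_1n,\qquad\|z^*\|^2\le Cn. \tag{15}
$$

*Step 4: the union bound.* Given the triple, $z^*$ lies in a nonrandom linear space of the kind in Lemma 3. Each unit contributes at most $k$ dimensions, and the offsets $-M_i\theta_{0i}$, $i\notin J^*$, together contribute one more.

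The supremum in Lemma 3 is a $C\sqrt n$-Lipschitz function of $\varepsilon$. Gaussian concentration and a union bound over the triples give

$$
\Omega(G,z^*)\le kN+jT+2j\sqrt{NT}+C\delta_1n.
$$

Together with (13) and (15), this yields $\mathrm{Gain}(D)\le rn+j(\sqrt N+\sqrt T)^2+C\delta_1n$. Taking $\delta$ small proves (11).

**Lower bound on $\Gamma_k$.** Define

$$
b_i=(F_0'M_iF_0)^{-1}F_0'M_i\varepsilon_i,\qquad\bar\varepsilon_i=M_i(\varepsilon_i-F_0b_i),\qquad\Delta=\bar\varepsilon\Lambda_0.
$$

Let $b$ have rows $b_i'$, and let $R$ now be the best rank $j$ approximation of $\bar\varepsilon(I-\Lambda_0\Lambda_0')$. The matrix $\Theta=(F_0+\Delta)(\Lambda_0+b)'+R$ has rank at most $k$. Its residual matrix is $\mathcal M(\bar\varepsilon-\Delta\Lambda_0'-R-\Delta b')$, and dropping $\mathcal M$ can only increase the norm.

We have $E\|\Delta\|^2\le rT$ and $E\|b\|^2\le rN/S_1^2$, so $\|\Delta b'\|=o_p(\sqrt n)$. Also, $\mu_1(\bar\varepsilon)=O_p(\sqrt n)$ by (5). Since $\Delta b'$ has rank at most $r$,

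$$
\mathrm{RSS}(k,\alpha)\le\|\bar\varepsilon\|^2-\|\Delta\|^2-\|R\|^2+o_p(n).
$$

Here $\|\mathcal M\varepsilon\|^2-\|\bar\varepsilon\|^2$ is $\chi^2_{rN}$. Further, $\|\varepsilon\Lambda_0\|^2$ is $\chi^2_{rT}$ and $E\|(\varepsilon-\bar\varepsilon)\Lambda_0\|^2\le r(m+r)$. Thus $\|\Delta\|^2=rT+o_p(n)$.

By Weyl's inequalities, $\|R\|^2\ge j\mu_k(\bar\varepsilon)^2$ and

$$
\mu_k(\bar\varepsilon)\ge\mu_{k+l}(\varepsilon)-\|\varepsilon-\bar\varepsilon\|/\sqrt l.
$$

Choose $l=\lceil\min\{N,T\}\sqrt{(m+r)/T}\,\rceil=o(\min\{N,T\})$. Since $E\|\varepsilon-\bar\varepsilon\|^2\le N(m+r)$, the last term is $o_p(\sqrt n)$.

Finally, $\mu_{k+l}(\varepsilon)\ge(1-o_p(1))(\sqrt N+\sqrt T)$. Along subsequences where $N/T$ has a finite positive limit, this follows from the Marchenko–Pastur law. Where $N/T$ tends to $0$ or $\infty$, it follows because the smallest singular value is at least $|\sqrt N-\sqrt T|-O_p(1)$ (Davidson and Szarek, 2001). Hence $\Gamma_k\ge rn+j(\sqrt N+\sqrt T)^2-o_p(n)$. $\square$

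### A.5 Proof of Theorem 4

Inequalities (9) and (10) apply with $c=3$. In both parts of the theorem, $H+n=o(S_{2r}^2)$, so (10) rules out $k<r$.

Let $r\le k\le k_{\max}$. By (9), a model can do as well as $\alpha_0$ at this $k$ only if $s\le Cn/a$. The logarithm of the number of such models is $O\{(n/a)\log(2ma)\}=o(n)$.

For each such model, projecting off the extra predictors lowers $\sum_i\|M_i\varepsilon_i\|^2$ by a chi-squared variable with $o(n)$ degrees of freedom. The maximum of these variables is $o_p(n)$. Moreover, the bound in (11) holds for all these models simultaneously, by a union bound. Together with Theorem 3, this gives

$$
\min_{\alpha\in\mathcal C}\{\mathrm{RSS}(k,\alpha)+as\}=\mathrm{RSS}(k,\alpha_0)+o_p(n).
$$

Hence $NT\min_\alpha\mathrm{PIC}(k,\alpha)$ equals a term not depending on $k$, plus

$$
(k-r)\{H-(\sqrt N+\sqrt T)^2\}+o_p(n).
$$

Both statements follow. $\square$

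### A.6 Proof of Theorem 5

Let $(g_{it})$ be an $N_0\times T_0$ array of independent standard normal variables, with $N_0=\lfloor cT_0\rfloor$. A path runs from $(1,1)$ to $(N_0,T_0)$ by unit increases in one coordinate, and it has $\ell=N_0+T_0-1$ cells. Let $L^*$ be the largest sum of $g_{it}^2$ along a path.

*Step 1: for some $\delta>0$ and all large $T_0$, $EL^*\ge(1+3\delta)(1+\sqrt c)^2T_0$.*

We use local modifications, in the spirit of van den Berg and Kesten (1993). Represent $g_{it}^2$ as $2\tau_{it}u_{it}$, where $\tau_{it}$ is standard exponential, $u_{it}$ is Beta$(1/2,1/2)$, and all these variables are independent. Let $\mathcal P$ be the heaviest path for the weights $\tau$. By Rost (1981), its $\tau$-weight is $(1+o_p(1))(1+\sqrt c)^2T_0$. Its weight divided by $\ell$ thus converges to a constant in $(1,2]$.

For small $\epsilon$, at most $\exp\{C\epsilon\log(1/\epsilon)\ell\}$ paths have fewer than $\epsilon\ell$ corners. By Chernoff's bound and a union bound, we can fix $\epsilon>0$ so that $\mathcal P$ has at least $\epsilon\ell$ corners with probability tending to one. Keep every second corner. Each kept corner can be exchanged for the opposite cell of its $2\times2$ square, regardless of the other exchanges. The opposite cells are distinct and lie off $\mathcal P$.

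With probability tending to one, $\mathcal P$ has weight at most $3\ell$, so at most $\epsilon\ell/8$ corners have $\tau>24/\epsilon$. The probability that some path has at least $\epsilon\ell/8$ opposite cells with $\tau<\epsilon'$ is at most $4^\ell(\epsilon')^{\epsilon\ell/8}$. This tends to zero for a small fixed $\epsilon'$. Thus at least $\epsilon\ell/4$ kept corners have $\tau\le24/\epsilon$ and an opposite cell with $\tau\ge\epsilon'$.

Given $\tau$, the expected $g^2$-weight of $\mathcal P$ equals its $\tau$-weight. Exchange each of these corners whenever doing so raises the $g^2$-weight. Each adds at least $E(2\epsilon'u'-48u/\epsilon)_+>0$ in conditional expectation, where $u$ and $u'$ are independent Beta$(1/2,1/2)$ variables. The total increase is at least a positive multiple of $\ell$, which proves Step 1.

*Step 2: one factor fits any path.* Define

$$
V(K)=\sup_{f\ne0}\sum_{i=1}^{N_0}\frac{(\sum_tg_{it}K^{it}f_t)^2}{\sum_tK^{2it}f_t^2}.
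$$

Consider a path whose $i$-th row covers $t_{i-1}\le t\le t_i$, where $1=t_0\le\cdots\le t_{N_0}=T_0$. Put $\varphi_1=0$ and $a_1=1$. For $t_{i-1}<t\le t_i$, put

$$
\varphi_t=\varphi_{t-1}+i,\qquad a_t=a_{t_{i-1}}\,g_{it}/g_{i,t_{i-1}}.
$$

Take $f_t=a_tK^{-\varphi_t}$. The exponent $it-\varphi_t$ is maximal exactly on $[t_{i-1},t_i]$, and there $a_t$ is proportional to $g_{it}$. As $K\to\infty$, the $i$-th ratio therefore tends to the sum of $g_{it}^2$ over this interval.

Hence $\liminf_KV(K)\ge L^*$ almost surely. By Fatou's lemma, we can fix $T_0$ and $K$ with $EV(K)\ge(1+2\delta)(1+\sqrt c)^2T_0$.

*Step 3: combining the blocks.* In (2), let $f$ vanish on the auxiliary periods. On the ordinary periods, let it be the leading left singular vector of the errors of the ordinary units in those periods. On block $b$, let it equal $\varrho f^{(b)}$ with $f^{(b)}\ne0$, and let $\varrho\to\infty$.

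The ordinary units do not see the block periods. By Geman (1980), they contribute at least $(1-\eta-o_p(1))(\sqrt N+\sqrt T)^2$. After optimizing over $f^{(b)}$, block $b$ contributes an independent copy of $V(K)$, with $g_{it}$ equal to the inner product of $w_{b,it}$ and the error vector of its $i$-th unit. By the law of large numbers, the blocks contribute at least $\{\eta(1+2\delta)-o_p(1)\}(\sqrt N+\sqrt T)^2$. Adding the two contributions proves the theorem. $\square$

### A.7 Proof of Theorem 6

We use $\mathrm{Gain}$ and $\Gamma_k$ from A.4, without normalizing $\Lambda_0$.

*The fit with $r+1$ factors.* Let $\mathcal V=\operatorname{col}(x_0,F_0)$, which contains the mean of every $y_i$. Let $\varepsilon_{(l)}$ collect the errors of group $l$, and let $u_l$ be the leading left singular vector of $M_{\mathcal V}\varepsilon_{(l)}$. Fit the factors $x_l+tu_l$, $l=0,\ldots,r$, and let $t\to0$.

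For a unit in group $l$, the span of its predictor and these factors tends to $\mathcal V+\operatorname{span}(u_l)$. For the remaining units, it tends to $\mathcal V$. Hence

$$
\Gamma_{r+1}\ge\|\mathcal M\varepsilon\|^2-\|M_{\mathcal V}\varepsilon\|^2+\sum_{l=0}^r\mu_1(M_{\mathcal V}\varepsilon_{(l)})^2.
$$

The first difference is $(r+\eta)N+o_p(n)$. Each term of the sum is $\{\sqrt{(1-\eta)N/(r+1)}+\sqrt T\}^2+o_p(n)$. Therefore

$$
\Gamma_{r+1}\ge(r+1)n+2\sqrt{(1-\eta)(r+1)NT}-o_p(n).
$$

*The fit with $r$ factors.* The following bounds are uniform over $D=\Theta-\Theta_0$ with $\operatorname{rank}\Theta\le r$ and $\mathrm{Gain}(D)\ge0$. By (5), $\|\mathcal MD\|^2=O_p(n)$.

For the units without a predictor, regress the columns $\theta_i$ on the true loadings. The coefficient matrix is $F=F_0+\Delta$ with $\|\Delta\|=O_p(1)$. With probability tending to one, $F$ has rank $r$, and so it spans $\operatorname{col}(\Theta)$. Write $\Theta=F(\Lambda_0+b)'$. Then

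$$
M_id_i=M_iFb_i+M_i\Delta\lambda_{0i},\qquad\min_i\mu_r(M_iF)\ge\sqrt{T/2}-O_p(1),
$$

which gives $\|b\|=O_p(1)$.

In the decomposition $D=F_0b'+\Delta\Lambda_0'+\Delta b'$, the last term has rank at most $r$ and norm $O_p(1)$. By (5), it changes the gain by $O_p(\sqrt n)$. The first two terms lie in a nonrandom linear space of dimension at most $rn$, over which the maximal gain is chi-squared with at most $rn$ degrees of freedom. Thus $\Gamma_r\le rn+o_p(n)$.

Since $\mathrm{RSS}(r)-\mathrm{RSS}(r+1)=\Gamma_{r+1}-\Gamma_r$, the theorem follows. $\square$
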